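\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\vskip 6pt}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\eq}{\simeq}
\newcommand{\noteq}{\not\simeq}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\srt}{\textsc{o}}

\title{Limits of rewrite-based satisfiability procedures\\
under lexicographic path and Knuth-Bendix orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rewrite-based approach decides a theory by giving its axioms to a
superposition prover that is known to halt on them. Armando, Bonacina, Ranise
and Schulz expected linear arithmetic to be out of its reach. We confirm this
for \emph{all} clausal presentations, including those with auxiliary sorts and
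symbols. We consider superposition with subsumption, simplification by unit
equations and tautology deletion. The ordering is any lexicographic path
ordering, with any selection function, or any Knuth-Bendix ordering, with no
selection or with eager selection of negative literals. If a set of clauses
forces a predicate to be a \emph{total order} on a sort, and has a model where
that sort is infinite, then every fair derivation retains clauses of unbounded
length. Thus the prover diverges on \emph{every satisfiable problem} of linear
arithmetic, difference logic or the theory of total orders. For unit
presentations, and for Horn presentations under eager selection, we prove that
any non-degenerate \emph{associative-commutative} operator also forces
divergence. Redundancy criteria that split cases on the ordering of the values
of variables are outside the scope of both results.
\end{abstract}

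\section{Introduction}

A refutationally complete prover that halts on the axioms of a theory, together
with any finite set of ground literals, is a satisfiability procedure for that
theory. Armando, Bonacina, Ranise and Schulz \cite{ABRS}, continuing
\cite{ARR}, showed that the superposition system $\SP$ yields such procedures
for arrays, records, lists, integer offsets and their combinations. In their
closing discussion they stated the expectation that the approach would not
extend to full linear arithmetic.

It is easy to watch $\SP$ diverge on the textbook axioms of arithmetic, but this
says little about the theory. Termination depends on the presentation, and
auxiliary symbols can turn a divergent completion into a convergent one
\cite{KN}. With auxiliary symbols, a presentation may encode an arbitrary
algorithm, such as Fourier-Motzkin elimination. To show that a decidable theory
is beyond the approach, one needs a property of the \emph{models} of saturated
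sets that no encoding can avoid.

We give two such properties. They concern the contraction rules of $\SP$, any
fair search plan, and any lexicographic path ordering (LPO) or Knuth-Bendix
ordering (KBO).
\begin{itemize}
\item \emph{Long cycles} (Theorem~\ref{thm:cycle}). Suppose that the input has a
model in which a certain sort is infinite, and entails that any two distinct
elements of this sort are related by a predicate $<$ in some direction. If the
persistent clauses have at most $k$ literals, then for every $n>2k$ the input
has a model with a $<$-cycle of length $n$. The selection function is arbitrary
for LPO, and empty or eager for KBO.
\item \emph{No procedure for arithmetic} (Corollary~\ref{cor:arith}). Under the
same conditions on ordering and selection, $\SP$ diverges on every satisfiable
problem of linear arithmetic, whatever the presentation. The same holds for
difference logic, real closed fields and total orders.
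\item \emph{No cyclic terms} (Theorem~\ref{thm:cyclic}). If a set of unit
clauses, or of Horn clauses under eager selection, is finitely saturated, then
every cyclically symmetric term of large prime arity is constant. This excludes
all such presentations of Abelian groups, commutative rings and lattices.
\end{itemize}

The idea behind the first result is the following. The completeness proof of
superposition builds a model by deciding the terms in increasing order. We find
in this model a path of indiscernible elements and wind it around a cycle that
is too long for any clause to notice. Then we resume the construction from the
cycle. This is possible because the prover compares terms with variables, and
therefore has performed the inferences needed for every arrangement of their
values. The difficulty comes from equality, since the resumed construction may
equate new terms with old ones. For KBO this forces us to reorient part of the
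model.

\subsection{Previous work}

Work on rewrite-based procedures has concentrated on sufficient conditions for
termination \cite{ARR,ABRS,BE,LRRT}. Orders, arithmetic and
associativity-commutativity (AC) are usually built into the calculus instead
\cite{BGchain,BW,PS}, or handled by redundancy tests that analyze the possible
orderings of variables \cite{MN,NN}. We know of no earlier proof that a change
of presentation cannot replace these devices.

The closest results on saturated sets are the locality theorems of Basin and
Ganzinger \cite{BaG} and of Chevalier and Kourjieh \cite{CK}. The latter
exploit, as we do, the fact that a smaller atom has no new variables. Both
concern resolution without built-in equality, and \cite{CK} reports that its
method does not carry over unchanged to superposition. Squier \cite{Sq}
exhibited monoids with decidable word problem and no finite convergent
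presentation. His invariant concerns string rewriting for a fixed monoid, and
does not apply to auxiliary operations or clauses. Limits of other model
representations are proved in \cite{TVW}, and saturated sets are used as
explicit models in \cite{JRS}.

Our proofs borrow several tools. The model construction is that of Bachmair and
Ganzinger \cite{BG}; variants of it for orderings that are not fully monotonic
appear in \cite{BGNR}. The use of minimal constants to keep a model infinite
comes from \cite{BGNRZ}. The indiscernibles follow Ehrenfeucht and Mostowski
\cite{EM}, and the barred symbols of Section~\ref{sec:lpo} are a form of
semantic labelling \cite{Za}.

\section{Background}

Signatures are finite and many-sorted, and sorts are non-empty. Equality $\eq$
is the only predicate, so that $x<y$ abbreviates
$\mathit{lt}(x,y)\eq\mathit{true}$. The symbol $=$ denotes identity, and
$\bowtie$ is $\eq$ or $\noteq$. Clauses are multisets of literals, and the
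\emph{sides} of a clause are the sides of its literals.

Throughout, $\succ$ is an LPO or a KBO over a total precedence, with its usual
definition on terms with variables. It is well-founded, stable and monotonic,
and it has the subterm property. If $s\succ t$, every variable of $t$ occurs in
$s$, and for a KBO it occurs at least as often. An ordering on terms is extended
to literals by viewing $s\eq t$ as the multiset $\{s,t\}$ and $s\noteq t$ as
$\{s,s,t,t\}$, and then to clauses by multiset extension.

A \emph{selection function} selects some negative literals in each clause. It is
\emph{empty} if it never selects anything, as in \cite{ABRS}, and \emph{eager}
if it selects something in every clause that has a negative literal. The
expansion rules of $\SP$ are \emph{superposition} (including paramodulation),
\emph{reflection} and \emph{equational factoring}:
\[
\frac{C\vee l[u']\bowtie r\qquad C'\vee u\eq t}{(C\vee C'\vee l[t]\bowtie r)\theta}
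\qquad
\frac{C\vee u'\noteq u}{C\theta}
\qquad
\frac{C\vee u\eq t\vee u'\eq t'}{(C\vee t\noteq t'\vee u\eq t')\theta}
\]
Here $\theta$ is the most general unifier of $u$ and $u'$, and the side
conditions are the customary ones. A literal is \emph{eligible} if it is
selected, or if nothing is selected in its clause and, after applying $\theta$,
it is maximal (strictly so, if it is positive). In superposition and reflection
the displayed literals of the premises are eligible. In superposition, moreover,
$u'$ is not a variable, $u\theta\not\preceq t\theta$ and
$l[u']\theta\not\preceq r\theta$. In factoring nothing is selected,
$u\theta\not\preceq t\theta$, and $(u\eq t)\theta$ is maximal.

There are three contraction rules. \emph{Subsumption} removes a strictly
subsumed clause. \emph{Simplification} replaces $C[l\sigma]$ by $C[r\sigma]$ if
$l\eq r$ is present, $l\sigma\succ r\sigma$ and
$C[l\sigma]\succ(l\eq r)\sigma$. \emph{Deletion} removes a \emph{tautology},
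that is, a clause with a literal $t\eq t$ or with two complementary literals.

A \emph{derivation} is a finite or infinite sequence $S_0,S_1,\ldots$ of sets of
clauses, taken up to renaming. Each step applies a contraction rule or adds a
logical consequence in the same signature. Since any consequence may be added,
this covers lemmata, condensation and subsumption resolution. We write
\[
Z=\bigcup_i S_i\qquad\text{and}\qquad N=\bigcup_j\bigcap_{i\ge j}S_i
\]
for the set of all clauses that occur and for the \emph{limit}, or set of
persistent clauses. The derivation is \emph{fair} if $Z$ contains the conclusion
of every expansion inference from $N$. A conclusion discarded upon generation
counts as added and then contracted. A prover that halts by exhausting its
inferences has produced a finite fair derivation.

From now on we fix a fair derivation from a satisfiable set $S_0$. An instance
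of a clause of $Z$ or $N$ is called a \emph{$Z$-instance} or an
\emph{$N$-instance}.

\begin{lemma}\label{lem:contr}
If a $Z$-instance $E$ is not an $N$-instance, one of the following holds:
\begin{enumerate}
\item[(a)] $E$ is a tautology;
\item[(b)] a proper submultiset of $E$ is a $Z$-instance;
\item[(c)] $E=E[l]$, where $E[r]$ and $l\eq r$ are $Z$-instances, $l\succ r$ and
$E\succ l\eq r$.
\end{enumerate}
\end{lemma}
\begin{proof}
take a most general clause of $Z$ that has $E$ as an instance. It is not
persistent, so a contraction rule removes it at some step. By stability,
deletion gives (a) and simplification gives (c). Subsumption gives (b), because
the clause is not a proper instance of another clause of $Z$.
\end{proof}

Fix a sort \srt. For use in models only, we add constants $d_0,d_1,\ldots$ of
sort \srt, and one constant of every other sort. They are placed at the bottom
of the precedence, starting with $d_0,d_1,\ldots$, and in a KBO they receive the
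weight of a variable. A set of \emph{parameters} is a set $W$ of new variables
of sort \srt, and $T(W)$ is the set of terms whose variables are in $W$. The
ordering $\succ$ treats parameters as variables, whereas the rewrite systems
below treat them as constants. The \emph{degree} of a term is its number of
occurrences of parameters.

The \emph{shape} $\sh(t)$ is obtained from $t$ by replacing all parameters by
one new constant $*$, placed just above the added constants. Shapes are compared
by the given LPO or KBO, which we then write $\sqsupset$. In the KBO case $*$
has infinite weight: at every level of the recursive definition, weights are
compared first by the number of occurrences of $*$ and then as usual. This is a
transfinite KBO \cite{LW}. In both cases $\sqsupset$ is a monotonic well-order,
and $s\succ t$ implies $\sh(s)\sqsupset\sh(t)$.

\section{Supported models}

This section shows that the model construction of \cite{BG} can be resumed from
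a partial model, provided the equalities of that model are justified by
persistent clauses.

A \emph{lower set} is a set $V\subseteq T(W)$ that is closed downwards under
$\succ$. A literal or clause is \emph{over} $V$ if its sides are in $V$. A
\emph{system on $V$} is a set $R$ of rules between terms of $V$, such that
rewriting a term of $V$ stays in $V$, terminates and is confluent. An equation
over $V$ is \emph{true} in $R$ if its sides have the same normal form. This
determines the truth value of every clause over $V$.

\begin{definition}
Let $R$ be a system on $V$ and let $l,r\in V$. A \emph{support} of $l\to r$
consists of a clause $C\vee l'\eq r'$ of $N$ with no selected literal, and a
substitution $\sigma$, such that
\begin{enumerate}
\item $l'\sigma=l$, $r'\sigma=r$, and $C\sigma$ is a false clause over $V$;
\item no literal of $C\sigma_l$ is $\succeq(l'\eq r')\sigma_l$.
\end{enumerate}
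Here $\sigma_l$ and $\sigma_r$ denote the restrictions of $\sigma$ to the
variables of $l'$ and of $r'$. The literals of $C\sigma$ are the
\emph{conditions} of the support. The system $R$ is a \emph{supported model on
$V$} if each of its rules is equipped with a support and all $Z$-instances over
$V$ are true.
\end{definition}

By stability, requirement 2 holds if no condition is $\succeq l\eq r$. By
Lemma~\ref{lem:contr} and induction on $\succ$, all $Z$-instances over $V$ are
true if all $N$-instances over $V$ are.

\begin{lemma}[Extension]\label{lem:ext}
Let $U\subseteq V$ be lower sets, and let $>$ be a well-order on $V$ that
contains $\succ$ and has $U$ as an initial segment. Let $R_0$ be a supported
model on $U$. Assume:
\begin{enumerate}
\item[(H1)] if $l\to r\in R_0$, or $l\in V\setminus U$ and $l>r$, then
$t[l]\in V$ implies $t[r]\in V$ and $t[l]>t[r]$;
\item[(H2)] unless selection is empty, the negative conditions of each rule
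$l\to r\in R_0$ have both sides $<l$.
\end{enumerate}
Then $R_0$ extends to a supported model $R$ on $V$. Every added rule $l\to r$,
with support $(C\vee l'\eq r',\sigma)$, satisfies:
\begin{enumerate}
\item[(E1)] $l\notin U$, and $l$ is irreducible by the other rules;
\item[(E2)] every condition is $<l\eq r$;
\item[(E3)] $r$ is irreducible, unless $r\prec l'\sigma_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
in this proof literals are ordered by the extension of $>$, except that the
positive literals over $U$ are placed below all others. We process the terms
$l\in V\setminus U$ in increasing order and add at most one rule for each. Let
$R_l$ be the system built before $l$, and assume inductively that all
$Z$-instances with sides $<l$ are true in it. A rule will be added only if $l$
is $R_l$-irreducible. Hence no critical pair is created, the system stays
confluent, and literals with sides $<l$ keep their truth values.

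Let $Q$ be either $R_l$, or $R_l$ together with the rule for $l$, once this has
been chosen. Suppose that some $Z$-instance with sides $\le l$ is false in $Q$,
and let $E$ be the least one. Then $l$ is a side of $E$, and by
Lemma~\ref{lem:contr} $E=K\sigma$ for some $K\in N$.

\emph{The rewriting step.} Let $L$ be a literal of $E$ that is selected in $K$
or, if nothing is selected, is greatest in $E$ (strictly, if positive). Suppose
that its greater side contains the left side of a rule of $Q$. If the occurrence
lies within $x\sigma$ for a variable $x$, rewriting $x\sigma$ gives a smaller
false instance of $K$, by (H1). Otherwise the support $(K_1,\sigma')$ of the
rule superposes into $K$. Indeed, the side conditions hold under the unifier
$\sigma\cup\sigma'_l$, hence under the most general one. By fairness we obtain a
false $Z$-instance, consisting of $E$ with the occurrence rewritten and of the
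conditions of the rule. Thus we have a contradiction whenever these conditions
are smaller than $L$.

Assume that $E$ has a selected literal, or that its greatest literal is
negative, and call this literal $L$. If its sides are identical, reflection
gives a smaller false $Z$-instance. Otherwise its greater side is reducible,
since $L$ is false. The conditions of an added rule are smaller than $L$ by
(E2). Those of a rule of $R_0$ are smaller by (H2) and the choice of the literal
ordering, or, if selection is empty, because $L$ has the side $l\notin U$. The
rewriting step gives a contradiction.

Hence nothing is selected, and the greatest literal of $E$ is some $l\eq r$ with
$l>r$. In particular, $l$ occurs in $E$ only as a side of positive literals.
There is no second literal $l\eq q$ with $r\eq q$ true, since factoring would
give a smaller false $Z$-instance. So $l\eq r$ is strictly greatest. By the
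rewriting step, $l$ is $R_l$-irreducible.

For $Q=R_l$, we add no rule if there is no such $E$. Otherwise we add $l\to r$,
with support $(K,\sigma)$. Its conditions remain false by the previous
paragraph, and (E1) and (E2) hold. If $r$ were reducible and
$r\not\prec l'\sigma_r$, the rewriting step would apply to the side $r$, with
the unifier $\sigma_r\cup\sigma'_l$. This proves (E3).

For $Q=R_l\cup\{l\to r\}$, a least false instance would have a strictly greatest
literal $l\eq q$, and no occurrence of $l$ in a negative literal. It would be
false in $R_l$ as well, so that $r\le q$. The conditions of $l\to r$ are then
smaller than $l\eq q$, and the rewriting step gives a contradiction. This
completes the induction.
\end{proof}

If $W$ is well-ordered, the \emph{standard order} on $T(W)$ compares shapes
first, and then the sequences of parameters lexicographically. It is monotonic.
Lemma~\ref{lem:ext} with $U=\emptyset$ gives a supported model on $T(W)$, that
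we call the \emph{standard model}.

\begin{lemma}\label{lem:distinct}
If $S_0$ has a model in which \srt\ is infinite, then no parameter is reducible
in the standard model.
\end{lemma}
\begin{proof}
suppose that some $d_j$ is reducible, with $j$ least. By (E2), all sides of its
support instance are among $d_0,\ldots,d_j$. The negative literals of that
instance have identical sides, and the positive ones have distinct sides. It is
therefore false when these constants denote distinct elements. As they do not
occur in $N$, this contradicts the hypothesis.

Now suppose that a parameter $c$ is reducible. By (E2), it occurs in its support
instance only as a side of positive literals. Replace $c$ by a $d_j$ that is not
the normal form of any side. The result is a false $N$-instance, which is
impossible.
\end{proof}

\section{Total orders and linear arithmetic}

In Sections~\ref{sec:wind}--\ref{sec:kbo} we assume that no clause of $N$ has
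more than $k\ge1$ literals, and we fix $n>2k$.

\subsection{Winding a model around a cycle}\label{sec:wind}

We use the following case of the Erd\H{o}s-Rado theorem \cite{ER}: every
coloring of the four-element subsets of $\beth_4^+$ with $2^{\aleph_0}$ colors
has an infinite homogeneous set. Consider the standard model with the parameters
$W_0=\beth_4^+$. A set $X\subseteq W_0$ is \emph{closed} if, for every rule with
left side in $T(X)$, the support instance is over $T(X)$. We then say that these
rules and supports are \emph{over $X$}. By (E1), the least closed superset of a
finite set is countable.

\begin{lemma}\label{lem:windows}
There are distinct $c_0,c_1,\ldots\in W_0$, closed sets
$X_i\supseteq\{c_i,c_{i+1}\}$, and an injection $\tau$ of $X=\bigcup_iX_i$ into
itself, such that:
\begin{enumerate}
\item $\tau c_i=c_{i+1}$, and $\tau$ maps $X_i$, with the rules and supports
over it, onto $X_{i+1}$, with the rules and supports over it;
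\item $\tau$ fixes every element of $X_i\cap X_j$ whenever $j\ge i+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
for every pair $c<c'$, enumerate its least closed superset, starting with $c,c'$
and allowing repetitions. The color of a four-element set records all equalities
between entries of the enumerations of its six pairs. It also records the rules
and supports over the closed set of its two least elements, with parameters
replaced by their indices. There are at most $2^{\aleph_0}$ colors. Let
$c_0<c_1<\cdots$ be homogeneous, let $X_i$ be the closed set of $c_i,c_{i+1}$,
and let $e(m,i)$ be its $m$-th entry.

By homogeneity, whether $e(m,i)=e(m',j)$ depends only on $m$, $m'$, and on
whether $j-i$ is $\le-2$, $-1$, $0$, $1$ or $\ge2$. Hence
$\tau e(m,i)=e(m,i+1)$ defines an injection, and it satisfies 1. If
$e(m,i)=e(m',j)$ with $j\ge i+2$, then $e(m,i)=e(m',j+1)=e(m,i+1)$, which is 2.
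\end{proof}

Let $W$ be the quotient of $X$ that identifies every $x$ with $\tau^nx$, and let
$\pi\colon X\to W$ be the projection. The sets $\pi X_i$ are called
\emph{windows}; they depend only on $i$ modulo $n$.

The map $\pi$ is \emph{injective on the union of any $n-1$ consecutive sets
$X_i$}. Indeed, let $x\in X_i$ and $y=\tau^{nm}x\in X_j$, with $m\ge1$ and
$|i-j|\le n-2$. Then $y\in X_j\cap X_{i+nm}$ and $i+nm\ge j+2$. So $\tau$ fixes
$y$, and $x=y$ because $\tau$ is injective.

\begin{definition}
A term of $T(W)$ is \emph{local} if its parameters lie in one window and, in the
KBO case, its degree is at most $2$. Let $U$ be the set of local terms. Let
$R_0$ consist of the rules $\pi l\to\pi r$, where $l\to r$ is a rule over some
$X_i$ and $\pi l$ is local, each with the image of its support.
\end{definition}

The set $U$ is a lower set, and it contains all terms of degree at most $1$. The
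supports in $R_0$ are over $U$; in the KBO case this uses (E2).

\begin{lemma}\label{lem:glue}
If the left side of a rule of $R_0$ is in $T(\pi X_i)$, then the rule and its
support are images of a rule and support over $X_i$. Moreover, $R_0$ is a
supported model on $U$.
\end{lemma}
\begin{proof}
let the rule be the image of a rule $l\to r$ over $X_j$. By
Lemma~\ref{lem:windows} we may shift $i$ and $j$ by multiples of $n$, and assume
$|i-j|\le n-2$. Then $l\in T(X_i)$ by injectivity. The first claim follows
because $X_i$ is closed.

Consequently, if $t\in T(X_i)$ and $\pi t$ is local, the $R_0$-steps from
$\pi t$ are exactly the images of the steps from $t$. So $R_0$ is a system on
$U$, and $\pi$ maps the normal form of $t$ to that of $\pi t$. As $\pi$ is a
renaming on each $X_i$, the images of supports are supports.

An $N$-instance over $U$ has at most $2k<n$ sides. Choose a window for each
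side. Some residue modulo $n$ is not used, so the chosen windows are images of
sets $X_i$ among $n-1$ consecutive ones. On their union $\pi$ can be inverted.
The preimage of the instance is an $N$-instance, and is therefore true in the
standard model. Its literals have the same truth values as their images.
\end{proof}

It remains to extend this partial model to $T(W)$. The standard order cannot be
used, since the windows order $W$ cyclically. For local terms, write $t\rhd t'$
if, for every $i$ with $t\in T(\pi X_i)$, also $t'\in T(\pi X_i)$, and the
preimage of $t$ in $T(X_i)$ is greater than that of $t'$ in the standard order.
A $\rhd$-chain stays in one window. So $\rhd$ is well-founded, and we extend it
to a well-order of $U$. Define a well-order $\gg$ on $T(W)$ by comparing
successively:
\begin{enumerate}
\item the shapes;
\item lexicographically, the sequences of flags of the subterms in preorder,
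where a local subterm has flag $0$ and a non-local one has flag $1$;
\item lexicographically, the sequences of maximal local subterms, by the
well-order of $U$.
\end{enumerate}

\begin{lemma}\label{lem:mono}
Suppose that $l\to r\in R_0$, or $\sh(l)\sqsupset\sh(r)$, or $l$ is non-local
and $l\gg r$. Then $t[l]\gg t[r]$ for every context $t$.
\end{lemma}
\begin{proof}
we may assume $\sh(l)=\sh(r)$. Replacing $l$ by $r$ raises no flag above the
hole: either these flags are all $1$, or $l\to r\in R_0$ and
Lemma~\ref{lem:glue} applies. So the sequence of flags decreases or stays the
same. Suppose that it stays the same. If $l$ is non-local, its maximal local
subterms form a block of those of $t[l]$, and this block decreases. If
$l\to r\in R_0$, the maximal local subterm containing $l$ decreases in $\rhd$.
\end{proof}

The support of a rule $l\to r\in R_0$ inherits (E3) from the standard model.
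From (E2) it inherits the following property:
\begin{enumerate}
\item[(E2$'$)] No condition is $\succeq l\eq r$. Every side of a condition is
$\ll l$ or equal to $l$. A condition with the side $l$ is an equation $l\eq q$
with $\sh(q)\sqsubseteq\sh(r)$.
\end{enumerate}

\subsection{Lexicographic path orderings}\label{sec:lpo}

\begin{lemma}\label{lem:lpo}
If $\succ$ is an LPO, there is a supported model on $T(W)$ that agrees with
$R_0$ on the literals over $U$.
\end{lemma}
\begin{proof}
the \emph{barred shape} of $t$ is $\sh(t)$ with the root symbol $f$ of every
non-local subterm replaced by a new symbol $\bar f$. Compare barred shapes by
the LPO in which the barred symbols, ordered among themselves as before, are
above all others. Let $>$ compare barred shapes first and then use $\gg$. The
set $U$ is an initial segment of this well-order.

If $s\succ t$, then $s$ has the greater barred shape. This follows by induction
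on the definition of LPO. The subterm case is immediate. In the other cases,
observe that $t$ is local if $s$ is. Thus either the two roots compare as
before, or only that of $s$ is barred and the precedence case applies.

For (H1), replacing $l$ by $r$ does not increase the barred shape at the hole,
and can only remove bars above it. So the barred shape of $t[l]$ does not
increase. If it stays the same, then $l\gg r$ and Lemma~\ref{lem:mono} applies.
Hypothesis (H2) follows from (E2$'$). We conclude by Lemma~\ref{lem:ext}.
\end{proof}

\subsection{Knuth-Bendix orderings}\label{sec:kbo}

Here $\succ$ is a KBO, and selection is empty or eager. If it is eager, all
supports are positive clauses. In that case we consider only positive instances
in Lemmas~\ref{lem:bridge}--\ref{lem:unique}, so that in either case nothing is
selected in the clauses we meet.

Placing all local terms first is not compatible with a KBO, because a non-local
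term may be equated with a heavier local one. We therefore do so only in degree
at most $2$, and reorient the offending rules before going further.

Let $D$ be the lower set of terms of degree at most $2$. Let $>$ be the
well-order of $D$ that puts the local terms first and otherwise follows $\gg$. A
non-local term of $D$ has degree $2$, so its contexts within $D$ have no
parameters. Together with Lemmas~\ref{lem:glue} and~\ref{lem:mono}, this gives
(H1), and (E2$'$) gives (H2). Lemma~\ref{lem:ext} extends $R_0$ to a supported
model $R$ on $D$. In this subsection truth refers to $R$, and $s\approx t$ means
that $s\eq t$ is true.

A rule $a\to s$ of $R$ is \emph{upward} if $s\gg a$. In this case $a$ is
non-local, $s$ is local of degree $2$, and $\sh(s)\sqsupset\sh(a)$.

\begin{definition}
The set $P$ consists of $R_0$ and of all rules $l\to r$ between terms of $D$
that have a support and satisfy one of the following: $\sh(l)\sqsupset\sh(r)$,
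or $l$ is non-local and $l\gg r$.
\end{definition}

All rules of $P$ are true, and $P$ contains the rules of $R$ that are not
upward. Our goal is to show that $P$ has a single irreducible term in each
$\approx$-class. We use two elementary facts.
\begin{enumerate}
\item[(F1)] For distinct parameter-free contexts $u$ and $w$, the shapes of
$u[t]$ and $w[t]$ are distinct, and compare in the same way for all $t$ of
degree $2$.
\item[(F2)] If $l\eq r$ is a $Z$-instance over $D$ and $l\succ r$, then $l$ is
$P$-reducible.
\end{enumerate}
For (F1), the difference of weights does not depend on $t$. If it is zero, the
comparison descends through both contexts. It ends at different weights or root
symbols, at an empty context, at two parameter-free arguments, or at an argument
containing the hole against a parameter-free one. No outcome depends on $t$; in
the last case this is because $*$ has infinite weight. For (F2), an $N$-instance
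is a rule of $P$. Otherwise case (c) of Lemma~\ref{lem:contr} holds, and we
apply induction to the rewritten equation, if $r$ was rewritten, or to the
equation used, if $l$ was.

To verify maximality conditions it helps to rename parameters apart. For
$i=1,2$, let $W^i$ be a new copy of $W$, and let $t^i$ be the corresponding
\emph{$i$-th copy} of a term $t$. \emph{Erasing} maps copies back to $W$. A
clause that contains copies is called false, or over $D$, if its erasure is. The
word local continues to refer to terms of $U$.

\begin{lemma}\label{lem:bridge}
Let $p,q\in D$ with $p\gg q$, where $p$ is non-local or
$\sh(p)\sqsupset\sh(q)$. Let $p^\circ$ be $p$ or a copy of it, and likewise
$q^\circ$. Let $C\vee p^\circ\eq q^\circ$ be a $Z$-instance over $D$, where $C$
is false and no literal of $C$ is $\succeq p^\circ\eq q^\circ$. If it is an
$N$-instance, then $p\to q\in P$. In any case, $p$ or $q$ is $P$-reducible.
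\end{lemma}
\begin{proof}
suppose that it is an instance of $K\in N$, and write its erasure as $K\sigma$.
The given clause is an instance of $K\sigma_l$, so $(K,\sigma)$ is a support of
$p\to q$ by stability.

In general, choose the instance $\succ$-minimal for the given $p^\circ,q^\circ$,
and apply Lemma~\ref{lem:contr} if it is not an $N$-instance. It is not a
tautology, since $C$ is false and cannot contain $p^\circ\noteq q^\circ$. A
submultiset as in (b) is true, so it contains $p^\circ\eq q^\circ$ and
contradicts minimality. So does a step as in (c) within $C$. Hence the step is
within $p^\circ$ or $q^\circ$, and (F2) applies after erasing.
\end{proof}

\begin{definition}
Let $a\in D$ be non-local, and let $s$ be local and $R$-irreducible, with
$\sh(s)\sqsupset\sh(a)$. An \emph{$i$-link} from $a$ to $s$ is an $N$-instance
$C\vee a^\circ\eq s$ over $D$, where $a^\circ$ is $a$ or $a^i$, $C$ is false,
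and:
\begin{enumerate}
\item[(L1)] after erasing, every side of $C$ is $\le a$;
\item[(L2)] every side of $C$ that is $\succeq a^\circ$ equals $a^\circ$, and
belongs to an equation $a^\circ\eq q$, where $q$ is either an $i$-th copy, or
local with $\sh(q)\sqsubseteq\sh(s)$.
\end{enumerate}
\end{definition}

A link gives $a\approx s$. In (L2) we have $q\ne s$, since $C$ is false, and
therefore $q\not\succeq s$. So $a^\circ\eq s$ is strictly maximal, and
$s\to a\in P$ by Lemma~\ref{lem:bridge}. Note that (L1) and (L2) hold if there
are no copies and all literals of $C$ are $<a\eq s$.

\begin{lemma}\label{lem:link}
Let $t\in D$ be $P$-irreducible and $R$-reducible, and let $i\in\{1,2\}$. Then
$t=v[a]$, where there is an $i$-link from $a$ to some $s$ such that $v[s]$ is
$R$-irreducible.
\end{lemma}
\begin{proof}
the term $t$ contains the left side of an upward rule, whose support is a link
by (E2) and (E3). Choose a link from $a$ to $s$, with $t=v[a]$ and $a$ as large
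as possible. The context $v$ has no parameters, so $v[s]$ is local. Suppose that
it contains the left side of a rule $l\to r\in R_0$, with support
$(C'\vee l'\eq r',\sigma)$. Both $s$ and $t$ are $R_0$-irreducible. Hence
$l=w[s]$ for a non-empty context $w$, and $a'=w[a]$ is a subterm of $t$. We
reach a contradiction by constructing a link from $a'$.

\emph{Case 1: $s$ occurs at a non-variable position of $l'$.} Superpose the
link, from its side $s$, into the support, and erase. This gives a $Z$-instance
$C''\vee a'\eq q$ over $D$, where $C''$ is false, and $q$ and all sides of $C''$
are $<a'$. Take the least $Z$-instance with this description. It is an
$N$-instance by Lemma~\ref{lem:contr}: it is no tautology, a step within $a'$ is
excluded by (F2), and the other alternatives give a smaller instance of the same
description.

As $a'$ is $P$-irreducible, Lemma~\ref{lem:bridge} gives $q\gg a'$. So $q$ is
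local and $\sh(q)\sqsupset\sh(a')$. Suppose that $q$ is $R_0$-reducible. If the
redex is within the value of a variable, this variable does not occur in the
side that yields $a'$, and we rewrite its value. Otherwise we superpose the
support of the rule into $q$, which is allowed since $q\not\preceq a'$. Either
way we obtain a smaller instance of the same description. Hence $q$ is
irreducible, and we have a link from $a'$ to $q$.

\emph{Case 2: $s$ occurs within $x\sigma$ for a variable $x$ of $l'$.} Let
$\sigma'$ be $\sigma$ with $s$ replaced by $a^i$ in $x\sigma$. Then
$l'\sigma'=(a')^i$, and $C'\sigma'$ is false. A side of the support that
involves $x$ changes from $u[s]$ to $u[a^i]$, where $u$ has no parameters. The
other sides are local and do not change. By (E2$'$) and (F1), either $u=w$ or
$\sh(u[a])\sqsubset\sh(a')$. This gives (L1). It also shows that a side of
$C'\sigma'$ that is $\succeq(a')^i$ equals $(a')^i$. Such a side belongs to an
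equation $(a')^i\eq q'$, that comes from a condition $l\eq q$ with
$\sh(q)\sqsubseteq\sh(r)$, and $q'$ is $q$ or an $i$-th copy.

We claim that $q'\not\succeq r'\sigma'$. The two terms differ, as $C'\sigma'$ is
false. Suppose $q'\succ r'\sigma'$. If $x$ occurs in $r'$, then both terms
involve $x$, and (F1) gives $\sh(q)\sqsupset\sh(r)$. If it does not, then
$\sh(q)\sqsupseteq\sh(q')\sqsupset\sh(r)$. Both are impossible. Hence
$(a')^i\eq r'\sigma'$ is strictly maximal.

If $x$ occurred in $r'$, or if $r\ll a'$, the erasure of $r'\sigma'$ would be
$\ll a'$, and Lemma~\ref{lem:bridge} would make $a'$ $P$-reducible. So
$r'\sigma'=r$ and $\sh(r)\sqsupset\sh(a')$. Now $r$ contains parameters, whereas
$l'\sigma_r$ contains none, because all parameters of $l$ come from $x$. By
(E3), $r$ is irreducible, and we have a link from $a'$ to $r$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $t_1,t_2\in D$ are $P$-irreducible and $t_1\approx t_2$, then $t_1=t_2$.
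\end{lemma}
\begin{proof}
this is clear if both are $R$-irreducible. Otherwise Lemma~\ref{lem:link} shows
that their common $R$-normal form is $P$-reducible, so that both are
$R$-reducible. Thus $t_i=v_i[a_i]$, with $i$-links $C_i\vee a_i^\circ\eq s_i$
and $v_1[s_1]=v_2[s_2]$. The terms $s_1$ and $s_2$ have degree $2$, so one
contains the other. By symmetry let $s_1=w[s_2]$, and put $b=w[a_2]$, so that
$t_2=v_1[b]$.

Suppose $a_1\ne b$. Both terms are non-local and $P$-irreducible. We contradict
Lemma~\ref{lem:bridge} by finding an instance in which an equation between them
is strictly maximal and the other literals are false.

\emph{Case 1: $s_2$ occurs in $s_1$ at a non-variable position of the clause
underlying the first link.} Superposing the second link into the first gives the
$Z$-instance
\[
C_1\vee C_2\vee a_1^\circ\eq w[a_2^\circ].
\]
A term $q$ from (L2) for one link is never $\succeq$ the term $a^\circ$ of the
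other link. Indeed, either $q$ is local, and so is every term below it, or $q$
lacks the parameters of that term. By (L2), a literal of $C_1$ that is $\succeq$
the last literal would be $a_1^\circ\eq q$ with $q\succeq w[a_2^\circ]$. For a
literal of $C_2$, the context $w$ would be empty, and the literal would be
$a_2^\circ\eq q$ with $q\succeq a_1^\circ$. Both are excluded.

\emph{Case 2: $s_2$ occurs within the value of a variable $y$ of that clause.}
This value is local of degree $2$, so $y$ does not occur in the side that yields
$a_1^\circ$. Replace $s_2$ by the second copy $a_2^2$ in the value of $y$. We
obtain an $N$-instance $C\vee a_1^\circ\eq w[a_2^2]$ with $C$ false. The sides
that involve $y$ are now second copies, so they are not $\succeq a_1^\circ$.
Hence a literal of $C$ that is $\succeq$ the last literal comes from a literal
$a_1^\circ\eq q$ of (L2), with $q=u[s_2]$ and $u[a_2^2]\succeq w[a_2^2]$. Here
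$q$ is local and $q\ne s_1$, so $u\ne w$. By (F1),
$\sh(q)\sqsupset\sh(s_1)$, contrary to (L2).
\end{proof}

\begin{lemma}\label{lem:kbo}
If $\succ$ is a KBO and selection is empty or eager, there is a supported model
on $T(W)$ that agrees with $R_0$ on the literals over $U$.
\end{lemma}
\begin{proof}
by Lemmas~\ref{lem:mono} and~\ref{lem:unique}, $P$ is a system on $D$ with the
same true equations as $R$. Hence it is a supported model on $D$. Apply
Lemma~\ref{lem:ext} to $P$, the lower sets $D\subseteq T(W)$ and the order
$\gg$. The set $D$ is an initial segment, because $*$ has infinite weight. Terms
outside $D$ are non-local, so Lemma~\ref{lem:mono} gives (H1). Hypothesis (H2)
is vacuous, since under eager selection there are no negative conditions.
\end{proof}

\subsection{Non-termination}

\begin{theorem}\label{thm:cycle}
Let $\varphi(x,y)$ be a quantifier-free formula with variables of sort \srt. Let
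$S_0$ be a set of clauses that has a model in which \srt\ is infinite, and such
that
\[
S_0\models\forall x,y.\ x\eq y\vee\varphi(x,y)\vee\varphi(y,x).
\]
Assume one of the following:
\begin{enumerate}
\item[(i)] $\succ$ is an LPO, and selection is arbitrary;
\item[(ii)] $\succ$ is a KBO, selection is empty or eager, and no term of
$\varphi$ has more than two occurrences of variables.
\end{enumerate}
If the clauses in the limit of a fair derivation from $S_0$ have at most $k\ge1$
literals, then for every $n>2k$ there is a model of $S_0$ with distinct elements
$\hat e_0,\ldots,\hat e_{n-1}$, such that $\varphi(\hat e_i,\hat e_{i+1})$ holds
for all $i$ modulo $n$.
\end{theorem}
\begin{proof}
a supported model on a full set of terms defines a congruence, whose quotient is
a model of $Z\supseteq S_0$. In the standard model on $T(W_0)$, the $c_i$ denote
distinct elements by Lemma~\ref{lem:distinct}. So $\varphi(c_0,c_1)$ or
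$\varphi(c_1,c_0)$ holds. We treat the first case; in the second, the cycle is
read backwards. By Lemma~\ref{lem:windows}, $\varphi(c_i,c_{i+1})$ holds for all
$i$.

The terms of $\varphi(\pi c_i,\pi c_{i+1})$ are local. Hence this formula is
true in $R_0$, and so in the model given by Lemma~\ref{lem:lpo} or
Lemma~\ref{lem:kbo}. The parameters $\pi c_0,\ldots,\pi c_{n-1}$ are distinct
and $R_0$-irreducible, so they denote distinct elements. Finally,
$\pi c_n=\pi c_0$.
\end{proof}

The restriction on $\varphi$ in (ii) is met by $x<y$, and also by formul\ae\
such as $x\noteq y\wedge\max(x,y)\eq y$. The next definition asks of a
presentation only what a satisfiability procedure needs.

\begin{definition}
A set of clauses $\mathcal A$, possibly with additional sorts and symbols,
\emph{presents} a theory $\mathcal T$ if, for every finite set $S$ of ground
$\mathcal T$-literals with free constants, $\mathcal A\cup S$ is satisfiable
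exactly when $S$ is $\mathcal T$-satisfiable.
\end{definition}

\begin{corollary}\label{cor:arith}
Let $\mathcal T$ be a theory in which $<$ is a strict total order on \srt, and
let $\mathcal A$ present $\mathcal T$. Let $S$ be a finite set of ground
literals that has a $\mathcal T$-model with \srt\ infinite. Under any LPO with
any selection, or any KBO with empty or eager selection, the limit of every fair
derivation from $\mathcal A\cup S$ contains arbitrarily long clauses.

In particular, this holds for every satisfiable $S$ if $\mathcal T$ is linear
integer or rational arithmetic, difference logic, the theory of real closed
fields, or the theory of total orders. For these theories, no such fair strategy
halts on a satisfiable problem, with any finite presentation.
\end{corollary}
\begin{proof}
the negations of totality, irreflexivity and transitivity become sets of ground
literals after skolemization. So $\mathcal A$ entails these three axioms, and
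has no model with a $<$-cycle. The set $S$ remains $\mathcal T$-satisfiable with
any finite number of pairwise distinct new constants of sort \srt. By
compactness, $\mathcal A\cup S$ has a model with \srt\ infinite. Now apply
Theorem~\ref{thm:cycle}.
\end{proof}

\section{Associativity and commutativity}

For Horn presentations there is a second obstruction, that concerns addition
alone. A term $t(x_1,\ldots,x_p)$ with variables of sort \srt\ is \emph{cyclic}
if $S_0\models t(x_1,\ldots,x_p)\eq t(x_2,\ldots,x_p,x_1)$. It is
\emph{constant} if $S_0\models t(x_1,\ldots,x_p)\eq t(y_1,\ldots,y_p)$.

\begin{theorem}\label{thm:cyclic}
Let $N$ be the limit of a fair derivation from a satisfiable set $S_0$, under an
LPO or a KBO. Assume that $N$ consists of unit clauses, or that it consists of
Horn clauses and selection is eager. If $N$ has only $m<\infty$ positive unit
clauses, then every cyclic term of prime arity $p>2m+1$ is constant.
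\end{theorem}
\begin{proof}
take the standard model with $W=\{c_1,\ldots,c_p\}$. All supports are positive
unit clauses, so its congruence is the one generated by the $m$ equations of
$N$. This congruence is invariant under the cyclic permutation $\rho$ of $W$.

A \emph{decomposition} of a congruence class is a member of least shape whose
proper subterms are irreducible. The normal form $r$ of the class is a
decomposition. Any other decomposition $l$ is the left side of a rule. The two
sides of this rule have the same shape, so by (E3) its right side is $r$. Thus
$l\eq r$ is an instance of one of the $m$ equations, read in one of two
directions as $l'\eq r'$. The values of the variables of $r'$ are determined by
$r$. Every other variable of $l'$ has as its value the least added constant of
its sort, since otherwise the class would contain a term of smaller shape. Hence
a class has at most $2m+1$ decompositions.

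Suppose that $\rho$ fixes the class. Applying $\rho$ and then normalizing the
proper subterms defines an action of $\mathbb Z/p$ on its decompositions. There
are fewer than $p$ of them and $p$ is prime, so the action is trivial. Therefore
$r$ is not a parameter, and $\rho$ fixes the classes of the arguments of $r$. By
induction on $r$, it contains no parameter.

If $t$ is cyclic, $\rho$ fixes the class of $t(c_1,\ldots,c_p)$. So the
equations of $N$ prove $t(c_1,\ldots,c_p)\eq r$ for a parameter-free term $r$.
Substituting the $x_i$, and then the $y_i$, for the $c_i$ shows that $t$ is
constant.
\end{proof}

\begin{corollary}
Let $S_0$ entail that $+$ is associative and commutative, and suppose that no
sum $x_1+\cdots+x_p$ is constant. Under an LPO or a KBO, a limit of a fair
derivation from $S_0$ that consists of unit clauses, or of Horn clauses with
eager selection, contains infinitely many equations.
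\end{corollary}
\begin{proof}
the term $x_1+\cdots+x_p$ is cyclic for every $p$.
\end{proof}

The hypothesis on sums holds if $+$ is idempotent or has a neutral element, and
its sort has two elements in some model. The rules of $\SP$ preserve both unit
and Horn clauses. Hence the corollary applies to all such presentations of
Abelian groups, commutative rings, lattices and Boolean algebras, whatever
auxiliary symbols they use.

\section{Discussion}\label{disc}

The theories of Corollary~\ref{cor:arith} have decidable satisfiability problems
and are stably infinite. Thus, for the orderings and selection functions
considered here, presentations on which $\SP$ halts cover strictly fewer
theories than Nelson-Oppen combination accepts as components. The obstruction
lies in the interaction of the order axioms. Totality and asymmetry generate
only tautologies under empty selection, and transitivity and irreflexivity admit
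no inference under eager selection.

The results also indicate what must change in a prover that is to halt on these
theories. Adding lemmata or tuning a fair search plan cannot help. Nor can a
preprocessing step that chooses finitely many axioms according to the input, as
is done for integer offsets in \cite{ABRS}, as long as its output still entails
the order axioms and has an infinite model. One may instead replace the axioms
by ground instances or guard them by a predicate, build the theory into the
calculus \cite{BGchain,BW,PS}, or strengthen contraction. In particular, the
abstract notion of redundancy is defined on ground instances, and so permits a
case analysis on how the values of the variables are ordered. Tests of this kind
are known to help with AC and with transitivity \cite{MN,NN}. They go beyond the
contraction rules of $\SP$, and our theorems do not apply to them.

Three questions remain open. The first is whether Theorem~\ref{thm:cycle} holds
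for KBO with arbitrary selection. The second is whether it holds for every
complete simplification ordering. The third is whether a non-Horn presentation
of a non-degenerate AC operator can be finitely saturated. The proof of
Theorem~\ref{thm:cyclic} relies on the symmetry of the least model, which
disjunctions may break.

\begin{thebibliography}{99}\small

\bibitem{ABRS} A.~Armando, M.~P.~Bonacina, S.~Ranise and S.~Schulz. New results
on rewrite-based satisfiability procedures. \emph{ACM Trans. Comput. Logic}
10(1), 2009. arXiv:cs/0604054.

\bibitem{ARR} A.~Armando, S.~Ranise and M.~Rusinowitch. A rewriting approach to
satisfiability procedures. \emph{Inform. and Comput.} 183(2), 2003.

\bibitem{BG} L.~Bachmair and H.~Ganzinger. Rewrite-based equational theorem
proving with selection and simplification. \emph{J. Logic Comput.} 4(3), 1994.

\bibitem{BGchain} L.~Bachmair and H.~Ganzinger. Ordered chaining for total
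orderings. In \emph{Proc. CADE-12}, 1994.

\bibitem{BaG} D.~Basin and H.~Ganzinger. Automated complexity analysis based on
ordered resolution. \emph{J. ACM} 48(1), 2001.

\bibitem{BW} P.~Baumgartner and U.~Waldmann. Hierarchic superposition revisited.
arXiv:1904.03776, 2019.

\bibitem{BGNR} M.~Bofill, G.~Godoy, R.~Nieuwenhuis and A.~Rubio. Paramodulation
with non-monotonic orderings. In \emph{Proc. LICS}, 1999.

\bibitem{BE} M.~P.~Bonacina and M.~Echenim. On variable-inactivity and
polynomial $T$-satisfiability procedures. \emph{J. Logic Comput.} 18(1), 2008.

\bibitem{BGNRZ} M.~P.~Bonacina, S.~Ghilardi, E.~Nicolini, S.~Ranise and
D.~Zucchelli. Decidability and undecidability results for Nelson-Oppen and
rewrite-based decision procedures. In \emph{Proc. IJCAR}, 2006.

\bibitem{CK} Y.~Chevalier and M.~Kourjieh. Automated synthesis of a finite
complexity ordering for saturation. arXiv:1203.2809, 2012.

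\bibitem{EM} A.~Ehrenfeucht and A.~Mostowski. Models of axiomatic theories
admitting automorphisms. \emph{Fund. Math.} 43, 1956.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. A partition calculus in set theory.
\emph{Bull. Amer. Math. Soc.} 62, 1956.

\bibitem{JRS} M.~Janota, M.~Rawson and S.~Schulz. Case study: saturations as
explicit models in equational theories. arXiv:2602.16324, 2026.

\bibitem{KN} D.~Kapur and P.~Narendran. A finite Thue system with decidable word
problem and without equivalent finite canonical system. \emph{Theoret. Comput.
Sci.} 35, 1985.

\bibitem{LW} M.~Ludwig and U.~Waldmann. An extension of the Knuth-Bendix
ordering with LPO-like properties. In \emph{Proc. LPAR}, 2007.

\bibitem{LRRT} C.~Lynch, S.~Ranise, C.~Ringeissen and D.-K.~Tran. Automatic
decidability and combinability. \emph{Inform. and Comput.} 209(7), 2011.

\bibitem{MN} U.~Martin and T.~Nipkow. Ordered rewriting and confluence. In
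\emph{Proc. CADE-10}, 1990.

\bibitem{NN} P.~Nivela and R.~Nieuwenhuis. Saturation of first-order
(constrained) clauses with the Saturate system. In \emph{Proc. RTA}, 1993.

\bibitem{PS} G.~E.~Peterson and M.~E.~Stickel. Complete sets of reductions for
some equational theories. \emph{J. ACM} 28(2), 1981.

\bibitem{Sq} C.~C.~Squier. Word problems and a homological finiteness condition
for monoids. \emph{J. Pure Appl. Algebra} 49, 1987.

\bibitem{TVW} A.~Teucke, M.~Voigt and C.~Weidenbach. On the expressivity and
applicability of model representation formalisms. arXiv:1905.03651, 2019.

\bibitem{Za} H.~Zantema. Termination of term rewriting by semantic labelling.
\emph{Fund. Inform.} 24, 1995.

\end{thebibliography}

\end{document}
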